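# Pseudo-Bayesian Quantile Regression under Symmetric Shrinkage Priors: A Sandwich Dichotomy and Inference by Tilting

Claude

*Autonomous unpublished manuscript*

**Abstract:** Posterior inference under the asymmetric Laplace working likelihood is usually calibrated by a sandwich adjustment. We determine when this adjustment survives shrinkage. In fixed dimensions, for symmetric product priors that are regular away from zero and have a local limit at zero, the worst-case asymptotic coverage of an active coefficient is either nominal or zero. It is nominal exactly when the local limit is Gaussian, flat or a point mass. We then replace the sandwich by the set of approximate posterior medians reached by a ball of exponential tilts. With the usual chi-square radius, this region has at least nominal asymptotic coverage for every prior that has enough mass near the truth and is locally symmetric about it. The contraction rate must beat $n^{-1/3}$ for intervals, and $n^{-3/7}$ for joint regions, by logarithmic factors. Neither posterior normality nor selection consistency is needed. The result covers the fully hierarchical horseshoe when the active coefficients are separated from zero. It allows far more covariates than observations if the errors have exponential tails and the learning rate is small.

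*Key words and phrases:* Asymmetric Laplace distribution, exponential tilting, horseshoe prior, increasing dimension, waist inequality, working likelihood.

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) allows covariates to act differently on different parts of a response distribution. Its standard errors depend on conditional densities, which are hard to estimate. One way around this is to sample from a posterior built on the asymmetric Laplace working likelihood, and to correct its covariance by a sandwich formula (Chernozhukov and Hong, 2003; Yang et al., 2016).

Li and He (2024) carried this approach over to sparse models. For two priors that asymptotically separate the active from the inactive coefficients, they obtained oracle intervals for the former and super-efficient intervals for the latter. For one of these priors they also approximated the posterior when $s^4p^2\log^2n=o(n)$, with $s$ active covariates among $p$. Their experiments with the horseshoe and other common priors showed poor calibration, and their Section S1.4 leaves the theory for general shrinkage priors open.

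The difficulty is that many priors do not separate the two groups of coefficients. The posterior mean then remains a nonlinear function of the score, even in the limit. Under standard conditions on the covariates and the conditional densities, we establish the following.

1. In fixed dimensions, for symmetric product priors that are regular away from zero and have a local limit there, the sandwich obeys a dichotomy. If the limit is Gaussian, flat or a point mass, the intervals for active coefficients are asymptotically exact in every model. Otherwise their coverage is arbitrarily close to zero in some heteroscedastic model.

2. The sandwich is the linearization of a nonlinear adjustment, obtained by tilting the posterior. This adjustment is asymptotically valid for any locally symmetric prior under which the posterior contracts fast enough. A joint region for $k$ contrasts needs only the $\chi^2_k$ radius, however many other coefficients are shrunk. For light-tailed errors and a small learning rate, $p$ may greatly exceed $n$.

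3. If the number of active coefficients is fixed, the design is well conditioned and the prior shrinks strongly enough, the region is asymptotically the oracle ellipsoid, and it is super-efficient for inactive coefficients.

Frequentist guarantees for sparse posteriors usually pass through selection consistency and a Bernstein–von Mises theorem (Castillo et al., 2015; Li and Lu, 2026). Non-Gaussian posteriors have been studied by van der Pas et al. (2017) in the normal means model, and by Sáenz and Sur (2026) in proportional dimensions, where the construction of valid intervals is posed as a question. Orthogonal score methods (Belloni et al., 2019) need no signal separation, but they do not aim at oracle or super-efficient lengths. The intervals of Kuchibhotla et al. (2024) need only median unbiasedness, and they pay for sample splitting with extra width.

Our construction combines two familiar ideas. Posterior covariances are derivatives of posterior means (Efron, 2015), and a confidence region can be formed as the image of a ball of perturbations (Owen, 1990). Its validity rests on the Gaussian waist inequality of Gromov (2003), which to our knowledge has not been used to calibrate posterior inference. Most of the technical work transfers this inequality to the nonsmooth quantile loss without a restriction on the dimension.

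Section 2 sets up the problem. Section 3 gives the dichotomy, Section 4 studies the tilted region, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2. Problem setup

### 2.1 The model and the posterior

Let $\mathbb D_n=\{(x_i,y_i)\}_{i=1}^n$ be independent copies of $(X,Y)$, where $X=(1,X_1,\ldots,X_p)^T$ and

$$Y=X^T\beta^0+\epsilon,\qquad \mathrm{pr}(\epsilon\le0\mid X)=\tau .$$

The level $\tau\in(0,1)$ is fixed, and $\sigma^2=\tau(1-\tau)$. Let $\mathcal S$ consist of the intercept and the indices of the nonzero slopes, and let $s=|\mathcal S|$. The law of $(X,Y)$ may depend on $n$. If it does not, we call the model *fixed*.

For a proper prior $\Pi_0$ that does not depend on the data, and a fixed learning rate $\omega>0$, the posterior is

$$\Pi(d\beta\mid\mathbb D_n)\propto\exp\Big\{-\omega\sum_{i=1}^n\rho_\tau(y_i-x_i^T\beta)\Big\}\,\Pi_0(d\beta),$$

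where $\rho_\tau(t)=t\{\tau-1(t<0)\}$. Denote its mean and covariance by $\check\beta$ and $\check\Sigma$, and the design matrix by $\mathbf X$. With $\omega=1$, the sandwich interval is

$$\check\beta_j\pm z_{\alpha/2}\{\check\Sigma_{adj}(j,j)\}^{1/2},\qquad \check\Sigma_{adj}=\sigma^2\,\check\Sigma\,\mathbf X^T\mathbf X\,\check\Sigma. \tag{2.1}$$

Li and He (2024) multiply the width by a further weight, which tends to one for active coefficients.

### 2.2 Notation and basic assumptions

Let $f(\cdot\mid x)$ be the conditional density of $\epsilon$. Put $D=\mathrm E(XX^T)$, $G=\mathrm E\{XX^Tf(0\mid X)\}$ and $|w|_D=(w^TDw)^{1/2}$. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\psi_1}$, $\|\cdot\|_{\psi_2}$ for the sub-exponential and sub-Gaussian norms. A subscript $\mathcal S$ selects the active coordinates, and $a_n\ll b_n$ means $a_n=o(b_n)$. Constants do not depend on $n$.

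**Assumption 1** (Covariates). The matrix $D$ is positive definite, and $\|X^Tw\|_{\psi_2}\le\sigma_0|w|_D$ for all $w$.

**Assumption 2** (Conditional densities). Uniformly in $x$, the function $f(\cdot\mid x)$ is bounded and Lipschitz, and $f(0\mid x)$ is bounded away from zero.

## 3. The sandwich adjustment in fixed dimensions

In this section the model is fixed and $\omega=1$.

**Assumption 3** (Local limit of the prior). The coefficients are independent under $\Pi_0$. The intercept has a Cauchy prior, and each slope has a symmetric prior $\pi_n$. For some $K>0$:

1. Every $b\ne0$ has a neighborhood on which, for large $n$, $\pi_n$ has a density that is at least $n^{-K}$ and whose logarithm is Lipschitz uniformly in $n$.
2. For some $0<a_n\le n^K$, the measures $E\mapsto a_n\pi_n(n^{-1/2}E)$ give mass at most $K(1+t)^K$ to every interval $[-t,t]$, and converge vaguely to a nonzero measure $\pi$.

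We say that $\pi$ is of *Gaussian type* if it is concentrated at zero, or is proportional to $e^{-ah^2/2}dh$ for some $a\ge0$.

**Theorem 1.** *Suppose Assumption 3 holds, and fix $\alpha\in(0,1)$.*

1. *Validity: if $\pi$ is of Gaussian type, then in every fixed model satisfying Assumptions 1 and 2, the coverage of (2.1) tends to $1-\alpha$ for every $j\in\mathcal S$.*
2. *Failure: otherwise, for every $\varepsilon>0$ there is a fixed model with bounded covariates, satisfying Assumptions 1 and 2, in which the coverage of (2.1) for an active slope is at most $\varepsilon$ for all large $n$.*

Part 1 includes spike-and-slab priors with a fixed inclusion probability, a Cauchy slab, and a point-mass or $\mathrm N(0,c/n)$ spike. It also includes the horseshoe (Carvalho et al., 2010) with a polynomially small global scale $o(n^{-1/2})$.

Part 2 includes the horseshoe with global scale $cn^{-1/2}$. It also includes fixed priors with a pole $|b|^{-\kappa}$, $0<\kappa<1$, for which $\pi(dh)\propto|h|^{-\kappa}dh$. An example is the normal–gamma prior with shape below $1/2$ (Griffin and Brown, 2010).

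**Remark 1.** Part 2 is a worst-case statement. Its models may have many covariates, strong collinearity and strong heteroscedasticity. Since $\alpha$ is arbitrary, no constant inflation of (2.1) restores validity over all models.

## 4. Inference by tilting the posterior

### 4.1 The confidence region

Let $\theta=A\beta$, where $A$ is a nonrandom $k\times(p+1)$ matrix and $k$ is fixed. Let $q^2$ be the $1-\alpha$ quantile of $\chi^2_k$, and put $\zeta=1/\log n$. Define

$$\Pi_u(d\beta)\propto\exp(\omega\sigma\,u^T\mathbf X\beta)\,\Pi(d\beta\mid\mathbb D_n),\qquad u\in\mathcal U=\{u\in\mathbb R^n:\|u\|\le q,\ \|u\|_\infty\le\zeta\}.$$

Each $\Pi_u$ is a reweighting of the same posterior. The bound on $\|u\|_\infty$ makes it proper for large $n$.

Call $t\in\mathbb R^k$ an *approximate median* of $\Pi_u$ if $\Pi_u(\theta_j\le t_j)$ and $\Pi_u(\theta_j\ge t_j)$ are at least $1/2-\zeta$ for all $j\le k$. Our region is

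$$\mathcal R_n=\{t:\ t\text{ is an approximate median of }\Pi_u\text{ for some }u\in\mathcal U\}. \tag{4.1}$$

To see the link with the sandwich, take $\omega=1$. The mean of $\Pi_u$ has derivative $\sigma\check\Sigma\mathbf X^T$ at $u=0$. The range of the $j$th coordinate of $\check\beta+\sigma\check\Sigma\mathbf X^Tu$ over $\|u\|\le z_{\alpha/2}$ is exactly (2.1). Thus (4.1) omits a linearization. We use medians to avoid conditions on posterior moments.

### 4.2 Coverage

The model and the prior may now change with $n$. Let $e_n\ll r_n\ll1$ be sequences with $ne_n^2\ge\log n$, and let $\mathcal B=\{\delta:|\delta|_D\le r_n\}$.

**Assumption 4** (Prior mass). $\Pi_0(|\beta-\beta^0|_D\le e_n)\ge\exp(-ne_n^2)$.

**Assumption 5** (Local symmetry). For some $\varsigma_n\ll\zeta$ and all Borel sets $E\subset\mathcal B$,

$$\Pi_0(\beta^0+E)\le e^{\varsigma_n}\,\Pi_0(\beta^0-E).$$

**Assumption 6** (Dimension or tails). One of the following holds.

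(a) $p\ll nr_n^2$.

(b) $\mathrm E(e^{|\epsilon|/\sigma_1}\mid X)\le2$ for a constant $\sigma_1$, and $\omega\le\omega_0$. Here $\omega_0>0$, given by Lemma 2, depends only on $\tau$, $\sigma_1$ and the constants in Assumption 2.

Assumptions 4 and 6 serve only to make the tilted posteriors contract at rate $r_n$. Assumption 5 typically holds when the prior is symmetric in the inactive coefficients and nearly flat around the active ones. The prior may be hierarchical or discrete, and it need not have a local limit.

**Theorem 2.** *Suppose Assumptions 1, 2 and 4–6 hold. Then*

$$\liminf_{n\to\infty}\ \mathrm{pr}(A\beta^0\in\mathcal R_n)\ge1-\alpha \tag{4.2}$$

*in each of the following cases.*

1. *One contrast: $k=1$ and $nr_n^3\log^3n\to0$.*
2. *Joint regions: $k$ is any fixed integer and $n^3r_n^7\log^5n\to0$.*

The reason is geometric. If the score were Gaussian and the loss quadratic, the event that $A\beta^0$ is a posterior median would contain the zero set of an odd map into $\mathbb R^k$. A tilt translates the standardized score, so coverage occurs whenever the score is within distance $q$ of that set. The waist inequality says that linear maps make this least likely, and for them the probability is $1-\alpha$.

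The first corollary shows that tilting repairs the failures in Theorem 1. The second treats two standard priors in increasing dimensions.

**Corollary 1.** *In a fixed model with $\omega=1$ and fixed $A$, Assumptions 1–3 imply (4.2), and $\mathcal R_n$ has diameter $O_p(n^{-1/2})$.*

**Corollary 2.** *Suppose Assumptions 1 and 2 hold, the eigenvalues of $D$ are bounded away from zero and infinity, and $\|\beta^0\|_\infty\le n^K$. Give the intercept a Cauchy prior. Give the slopes either the horseshoe prior with a half-Cauchy global scale, or the point-mass spike-and-slab prior with a Cauchy slab and a uniformly distributed inclusion probability.*

*Put $d_n=s\log(np)$ under Assumption 6(b), and $d_n=p+s\log(np)$ otherwise. Suppose*

$$\underline b_n:=1\wedge\min_{j\in\mathcal S\setminus\{0\}}|\beta_j^0|\ \gg\ (sd_n/n)^{1/2}\log n .$$

*Then (4.2) holds for $k=1$ if $d_n^3\log^6n\ll n$, and for every fixed $k$ if $d_n^7\log^{10}n\ll n$.*

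Under Assumption 6(b), therefore, $\log p$ may grow as a power of $n$.

### 4.3 Adaptation to sparsity

Let $\tilde\beta_{\mathcal S}$ be the quantile regression estimator that uses only the active covariates, and let $A_{\mathcal S}$ consist of the corresponding columns of $A$.

**Theorem 3.** *Suppose Assumptions 1, 2 and 4 hold, and that either the model is fixed or Assumption 6(b) holds. Let $s$ be fixed, let $A$ have bounded norm, and let the eigenvalues of $D$ be bounded away from zero and infinity. Suppose $\Pi_0=\Pi_{\mathcal S}\otimes\Pi_{\mathcal S^c}$, where*

1. *$\Pi_{\mathcal S}$ has a density that is constant up to a factor $1+o(1)$ on the projection of $\beta^0+\mathcal B$;*
2. *$n^{1/2}\|\beta_{\mathcal S^c}\|\to0$ in $\Pi_{\mathcal S^c}$-probability.*

*Then $\mathcal R_n$ is within Hausdorff distance $o_p(n^{-1/2})$ of the oracle ellipsoid*

$$\big\{A_{\mathcal S}\big(\tilde\beta_{\mathcal S}+\sigma n^{-1/2}G_{\mathcal S}^{-1}D_{\mathcal S}^{1/2}w\big):\ \|w\|\le q\big\}.$$

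For an active coefficient this is the oracle Wald interval. For an inactive one the region lies within $o_p(n^{-1/2})$ of zero. The same limit shows that the radius $q$ in Theorem 2 cannot be reduced. Condition 2 holds for the horseshoe with global scale $o(p^{-1}n^{-1/2})$, and for the point-mass spike-and-slab prior with inclusion probability $o(1/p)$.

## 5. Concluding remarks

Within the class of Assumption 3, the sandwich is valid for active coefficients in all models exactly when shrinkage is asymptotically linear. Tilting removes this requirement and keeps oracle efficiency under strong shrinkage.

Three limitations remain. First, for shrinkage priors, Assumption 5 excludes active coefficients that are very close to zero. Some such restriction is unavoidable for intervals of oracle or super-efficient length (Pötscher, 2009). Second, computing (4.1) involves a nonconvex optimization over $u$. Our results concern the exact region, and we give no computational guarantee or numerical study. Third, we do not claim that the rate conditions in Theorem 2 are sharp.

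# Supplementary Material

## S1 Preliminary results

### S1.1 Notation and standard facts

The letters $c,C$ denote positive constants, and $g$ denotes a standard Gaussian vector. Write $\delta=\beta-\beta^0$, $r=r_n$ and $\psi_i=\tau-1(\epsilon_i\le0)$, and define

$$\ell_i(\delta)=\omega\{\rho_\tau(\epsilon_i-x_i^T\delta)-\rho_\tau(\epsilon_i)\},\qquad\Lambda=\sum_i\ell_i,\qquad\Lambda_u(\delta)=\Lambda(\delta)-\omega\sigma u^T\mathbf X\delta .$$

Let $U(\delta)=\sup_{u\in\mathcal U}|\Lambda_u(\delta)-\Lambda(\delta)|$, so that $U(\delta)\le C\|\mathbf X\delta\|$. Except in Lemma 2 we take $\omega=1$, which amounts to multiplying $Y$ and $\beta$ by $\omega$.

The identity of Knight (1998) gives $\ell_i(\delta)/\omega=-\psi_ix_i^T\delta+R_i(\delta)$, where

$$R_i(\delta)=\int_0^{x_i^T\delta}\{1(\epsilon_i\le t)-1(\epsilon_i\le0)\}\,dt .$$

We have $\mathrm E(\psi_i\mid x_i)=0$ and $\mathrm E(\psi_i^2\mid x_i)=\sigma^2$. By Assumption 2, for $j=1,2,3$,

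$$\mathrm E(R_i\mid x_i)=\tfrac12f(0\mid x_i)(x_i^T\delta)^2+O(|x_i^T\delta|^3),\qquad\mathrm E(|R_i|^j\mid x_i)\le C|x_i^T\delta|^{j+1}. \tag{S1.1}$$

In a fixed model, put $Z_n=n^{-1/2}\sum_i\psi_ix_i$. Then

$$\Lambda(n^{-1/2}h)=-Z_n^Th+\tfrac12h^TGh+o_p(1),\qquad(\Lambda-U)(n^{-1/2}h)\ge\|h\|-O_p(1). \tag{S1.2}$$

The first relation holds uniformly on compact sets, by (S1.1) and the convexity lemma (Pollard, 1991). The second holds uniformly in $h$. Indeed, $U(n^{-1/2}h)\le C\|h\|$ with probability tending to one. On a large sphere, $\Lambda(n^{-1/2}h)\ge(C+1)\|h\|$ with probability close to one, and convexity extends this bound outward.

The next lemma is the version for odd maps of the waist inequality (Gromov, 2003; see also Klartag, 2017). We claim no novelty for it, and include a proof in Section S5.

**Lemma 1.** *If $\Psi:\mathbb R^N\to\mathbb R^k$ is continuous and odd, then for all $t>0$,*

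$$\mathrm{pr}\big[\mathrm{dist}\{g,\Psi^{-1}(0)\}\le t\big]\ge\mathrm{pr}(\chi^2_k\le t^2).$$

### S1.2 Contraction of the tilted posteriors

**Lemma 2.** *For a suitable $\omega_0$, Assumptions 1, 2, 4 and 6 imply that $\sup_{u\in\mathcal U}\Pi_u(\delta\notin\mathcal B)\le e^{-cnr^2}$ with probability tending to one. Under Assumption 6(b), for large $n$ and all $\delta$,*

$$\mathrm E\,e^{2\{U(\delta)-\Lambda(\delta)\}}\le C\exp\{-cn(|\delta|_D^2\wedge1)\}. \tag{S1.3}$$

*Proof.* For $|\delta|_D\le e_n$, (S1.1) gives $\mathrm E\{|\Lambda(\delta)|+U(\delta)\}\le Cne_n^2$. Apply Jensen's inequality to the prior conditioned on this ball, and then Markov's inequality. This yields

$$\inf_u\int e^{-\Lambda_u}d\Pi_0\ge\exp\{-O_p(ne_n^2)\}.$$

It remains to bound $\sup_u\int_{\delta\notin\mathcal B}e^{-\Lambda_u}d\Pi_0$ by $e^{-cnr^2}$.

In case (a), symmetrization and the contraction principle give

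$$\mathrm E\sup_{\mathcal B}\,(|\Lambda-\mathrm E\Lambda|+U)\le Cr\{n(p+1)\}^{1/2}\ll nr^2 .$$

On the boundary of $\mathcal B$ we have $\mathrm E\Lambda\ge2cnr^2$. Hence, with probability tending to one, $\Lambda_u\ge cnr^2$ there for all $u$. By convexity the same holds outside $\mathcal B$.

In case (b), Markov's inequality reduces the claim to (S1.3). Let $J(t)=t^2\wedge|t|$ and $\underline\tau=\tau\wedge(1-\tau)$. Assumption 2 and convexity give

$$\mathrm E\{\rho_\tau(\epsilon-t)-\rho_\tau(\epsilon)\mid X\}\ge2\eta J(t)$$

for some $0<\eta\le\underline\tau/2$. For $|u_i|\le\eta$ we have $|u_it|\le\eta J(t)+u_i^2/\eta$. Therefore $\Lambda-U\ge\omega\sum_iV_i(x_i^T\delta)-C$, where

$$V_i(t)=\rho_\tau(\epsilon_i-t)-\rho_\tau(\epsilon_i)-\eta J(t).$$

This variable has conditional mean at least $\eta J(t)$. It also satisfies $|V_i(t)|\le2|t|$ and $V_i(t)\ge\underline\tau|t|/2-2|\epsilon_i|$.

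Choose $T\ge1$ with $\underline\tau T/2\ge1+2\sigma_1$. For $|t|>T$ and $2a\sigma_1\le1$, the last bound gives $\mathrm E(e^{-aV_i(t)}\mid x_i)\le e^{-a}$. For $|t|\le T$, Taylor's formula bounds this expectation by $1-a\eta J(t)+2a^2t^2e^{2aT}$. In both cases it is at most $1-ca(t^2\wedge1)$ once $a\le2\omega_0$, with $\omega_0$ small.

The Paley–Zygmund inequality gives $\mathrm E\{(X^T\delta)^2\wedge1\}\ge c(|\delta|_D^2\wedge1)$. Taking $a=2\omega$ and multiplying over $i$ proves (S1.3). □

### S1.3 The effect of one observation

Let $\nu$ be a probability measure on $\mathcal B$. For a bounded function $l$ on $\mathcal B$, define

$$\mu_l(d\delta)\propto e^{-l(\delta)}\nu(d\delta),\qquad F(l)=\int\mathrm{sgn}(A\delta)\,\mu_l(d\delta)\in[-1,1]^k,$$

with the sign taken coordinatewise and $\mathrm{sgn}(0)=0$. Let $H=\phi\circ F$, where $\phi:\mathbb R^k\to[0,1]$ has $j$th derivatives bounded by $C\zeta^{-j}$ for $j\le3$. Put $\varrho=r/\zeta$, and suppose $\varrho\to0$.

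For $|\gamma|_D\le C\varrho$, a function $u(\cdot)$ with $|u(x)|\le|x^T\gamma|$, and $\kappa\in[0,1]$, consider the increments

$$l(\delta)=\ell_1(\delta)-\sigma u(x_1)x_1^T\delta,\qquad\tilde l(\delta)=-\sigma(1-\kappa)^{1/2}g^TD^{1/2}\delta+\tfrac12\delta^TG\delta-\sigma\gamma^TD\delta. \tag{S1.4}$$

**Lemma 3.** *Under Assumptions 1 and 2, for each nonrandom $l_0$ there are $v$ and $a$, not depending on $(u,\gamma,\kappa)$, with $|v|_D\le C\varrho$ and $|a|\le C\varrho^2$, such that the following hold uniformly in $l_0$ and $\nu$.*

1. *The difference $\Delta=H(l_0+l)-H(l_0)$ equals $\psi_1x_1^Tv+N$, where, for $j=2,3$ and all $w$,*
$$\mathrm E\Delta=a+\sigma\mathrm E\{u(x_1)x_1^Tv\}+O(\varrho^3),\qquad\mathrm E|N|^j\le C\varrho^{j+1},\qquad\mathrm E|Nx_1^Tw|\le C\varrho^2|w|_D .$$
2. *The difference $\tilde\Delta=H(l_0+\tilde l)-H(l_0)$ equals $\sigma(1-\kappa)^{1/2}g^TD^{1/2}v+\tilde N$, where*
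$$\mathrm E\tilde\Delta=a+\sigma\gamma^TDv+O(\varrho^3+\kappa\varrho^2),\qquad\|\tilde N\|_{L^6}\le C\varrho^2,\qquad\|\tilde\Delta\|_{\psi_1}\le C\varrho .$$

*The same holds for $\mathrm EH(\cdot+\Lambda')$ in place of $H$, where $\Lambda'$ is an independent random function.*

*Proof.* Write $\mu=\mu_{l_0}$. The derivatives of $t\mapsto F(l_0+tl)$ are joint cumulants of the signs with copies of $-l$. For $t\in[0,1]$ and $j\le3$, it follows that

$$|\partial_t^jH(l_0+tl)|\le C\zeta^{-j}\mu(|l|^je^{|l|})\,\mu(e^{|l|})\le C\zeta^{-j}\mu(|l|^je^{2|l|}). \tag{S1.5}$$

We used Jensen's inequality for the normalizing constant, and then Chebyshev's association inequality. At $t=0$ the first two derivatives have the form

$$\dot H(l)=\int l\,dm_1,\qquad\ddot H(l)=\iint l(\delta)l(\delta')\,dm_2 .$$

The signed measures $m_j$ depend only on $l_0$ and have total variation at most $C\zeta^{-j}$. Set

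$$v=-\int\delta\,dm_1,\qquad a=\tfrac12\int\delta^TG\delta\,dm_1+\tfrac12\sigma^2\iint\delta^TD\delta'\,dm_2 .$$

At each $\delta\in\mathcal B$, both increments in (S1.4) have $\psi_1$-norm at most $Cr$. By (S1.5) and Minkowski's inequality, the Taylor remainders after the first and second orders are $O(\varrho^2)$ and $O(\varrho^3)$ in $L^6$.

Write $l(\delta)=-\psi_1x_1^T\delta+R(\delta)$. By (S1.1), $\mathrm E|R|^j\le Cr^j\varrho$ and $\mathrm E|Rx_1^Tw|\le Cr\varrho|w|_D$. Since $N=\dot H(R)+\{\Delta-\dot H(l)\}$, the bounds on $N$ follow. Moreover,

$$\mathrm El(\delta)=\tfrac12\delta^TG\delta-\sigma\mathrm E\{u(x_1)x_1^T\delta\}+O(r^3),\qquad\mathrm E\{l(\delta)l(\delta')\}=\sigma^2\delta^TD\delta'+O(r^2\varrho).$$

Integrating against $m_1$ and $m_2$ gives $\mathrm E\Delta$. The same calculation applies to $\tilde l$, whose nonrandom part is $O(r\varrho)$.

Finally, (S1.5) gives $\|\tilde\Delta\|_{L^m}\le Cm\varrho$ for $1\le m\le c/r$. For larger $m$ this follows from $|\tilde\Delta|\le1$, which proves the $\psi_1$ bound. The last assertion follows by averaging $v$, $a$, $N$ and $\tilde N$ over $\Lambda'$. □

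## S2 Proof of Theorem 1

**Step I: The limiting coverage.** Take the prior law of $h=n^{1/2}\delta$. Multiply it by $a_n$ for each inactive coordinate, and by $n^{1/2}$ divided by the prior density at $\beta_j^0$ for each active one. The resulting measure $\tilde\Pi_n$ converges vaguely to

$$\tilde\Pi(dh)=dh_{\mathcal S}\prod_{j\notin\mathcal S}\pi(dh_j).$$

Its mass on $\{\|h\|\le t\}$ is bounded by a fixed polynomial in $t$. For $t\le cn^{1/2}$ this follows from Assumption 3. For larger $t$ it holds because the total mass is polynomial in $n$.

By (S1.2), the first two posterior moments of $h$ therefore converge:

$$\big(n^{1/2}(\check\beta-\beta^0),\ n\check\Sigma\big)\to\big(\nabla\mathcal K(Z),\ \nabla^2\mathcal K(Z)\big)\quad\text{in distribution},$$

where $Z\sim\mathrm N(0,\sigma^2D)$ and $\mathcal K(z)=\log\int e^{z^Th-h^TGh/2}\,\tilde\Pi(dh)$.

Express $Z$ as a linear function of $g$, and let $\Psi(g)=\partial_j\mathcal K(Z)$. The joint limit of $n\check\Sigma_{adj}(j,j)$ is then $\|\nabla\Psi(g)\|^2$. If $\pi$ is of Gaussian type, $\mathcal K$ is quadratic and $\Psi$ is linear. It is nonzero for $j\in\mathcal S$, which proves part 1.

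In general, the upper limit of the coverage is at most

$$Q(\Psi)=\mathrm{pr}\{|\Psi(g)|\le z_{\alpha/2}\|\nabla\Psi(g)\|\}.$$

Consider smooth functions of finitely many independent standard normal variables $g_0,g_1,\ldots$. Say that $\Psi_m\to\Psi$ if $|\Psi_m-\Psi|+\|\nabla\Psi_m-\nabla\Psi\|\to0$ in probability. By the portmanteau theorem, $Q$ is upper semicontinuous for this convergence.

**Step II: A family of attainable limits.** Any two positive definite $p\times p$ matrices occur as the slope blocks of $D$ and $G$. To see this, diagonalize them simultaneously as $\sum_lv_lv_l^T$ and $\sum_l\lambda_lv_lv_l^T$. Let $(X_1,\ldots,X_p)$ be uniform on the points $\pm p^{1/2}v_l$. At $\pm p^{1/2}v_l$, let $\epsilon$ be normal with $\tau$th quantile zero and density $\lambda_l$ there. Assumptions 1 and 2 hold, and the intercept is orthogonal to the slopes in both $D$ and $G$.

Let $\beta_1^0=1$ be the only nonzero slope. Given $c_2,\ldots,c_p$, choose the slope block of $G$ to have quadratic form

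$$\Big(h_1-\sum_{l\ge2}c_lh_l\Big)^2+\sum_{l\ge2}h_l^2 .$$

Put $W_1=Z_1$ and $W_l=Z_l+c_lZ_1$. A change of variables gives

$$\partial_1\mathcal K(Z)=W_1+\sum_{l\ge2}c_l\,\mathfrak m(W_l),\qquad\mathfrak m(w)=\frac{\int he^{-(h-w)^2/2}\pi(dh)}{\int e^{-(h-w)^2/2}\pi(dh)} .$$

Through the choice of $D$, the vector $W$ can have any positive definite covariance. Take $W_1=\eta g_1'$ and $W_l=w_l^Tg+\eta g_l'$, with new independent normal variables $g_l'$, and let $\eta\to0$. Every finite sum $\sum_lc_l\mathfrak m(w_l^Tg)$ is then a limit of attainable functions.

Let $\mathcal C$ be the closure of the linear space of these sums. By semicontinuity, it suffices to show that $\inf_{\mathcal C}Q=0$.

**Step III: The function $\mathfrak m$ is not a polynomial.** The denominator of $\mathfrak m(w)$ is at least $c\exp\{-(|w|+C)^2/2\}$. Since $\pi$ has polynomial growth, the region $|h-w|>2(|w|+C)$ makes a bounded contribution to each moment of the normalized measure. Its $j$th absolute moment is thus $O\{(1+|w|)^j\}$. Hence $\mathfrak m$ grows at most linearly, and its derivatives, being cumulants, grow at most polynomially.

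The function $\mathfrak m$ is odd. If it were a polynomial, it would equal $\lambda w$ for some $\lambda\ge0$. Then $e^{-h^2/2}\pi(dh)$ would be proportional to $\mathrm N(0,\lambda)$, and polynomial growth would force $\lambda\le1$. This would make $\pi$ of Gaussian type, contrary to assumption.

**Step IV: Approximation.** We adapt an argument from neural network approximation (Leshno et al., 1993). Let $\mathfrak m_t(x)=\mathrm E\,\mathfrak m(x+tg_1)$. The law of large numbers gives

$$N^{-1}\sum_{l=1}^N\mathfrak m(wg_0+tg_l)\to\mathfrak m_t(wg_0),$$

together with the derivative in $g_0$. The remaining part of the gradient has squared norm $O_p(1/N)$. Thus $\mathfrak m_t(wg_0)\in\mathcal C$. Taking $j$th difference quotients in $w$ at zero shows that $\mathfrak m_t^{(j)}(0)\,g_0^j\in\mathcal C$.

For odd $j$, the function $\mathfrak m^{(j)}$ is even and, by Step III, not identically zero. By uniqueness of Laplace transforms, $\mathfrak m_t^{(j)}(0)=\mathrm E\,\mathfrak m^{(j)}(tg_1)$ is nonzero for some $t>0$. So $\mathcal C$ contains all odd polynomials in $g_0$.

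By $C^1$ approximation on compact intervals, $\mathcal C$ contains $\tanh(Mg_0)$ for every $M$. Finally,

$$Q\{\tanh(Mg_0)\}=\mathrm{pr}\{|\sinh(2Mg_0)|\le2Mz_{\alpha/2}\}\to0\qquad(M\to\infty).\qquad\square$$

## S3 Proof of Theorem 2

Condition the prior law of $\delta$ on $\mathcal B$, and let $\nu$ be the average of this law and its reflection through zero. Define $F$ as in Section S1.3.

By Assumption 5 and Lemma 2, with probability tending to one, $\Pi_u$ and $\mu_{\Lambda_u}$ differ by at most $\zeta/2$ on every event and for every $u\in\mathcal U$. If $\|F(\Lambda_u)\|_\infty\le\zeta$, each of the events $(A\delta)_j\le0$ and $(A\delta)_j\ge0$ has $\mu_{\Lambda_u}$-probability at least $(1-\zeta)/2$. It therefore suffices to prove

$$\liminf_n\ \mathrm{pr}\Big\{\min_{u\in\mathcal U}\|F(\Lambda_u)\|_\infty\le\zeta\Big\}\ge1-\alpha. \tag{S3.1}$$

In both parts of the theorem, $n\varrho^3\to0$. We compare with the map

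$$\Psi(x)=F\big(\delta\mapsto-\sigma n^{1/2}x^TD^{1/2}\delta+\tfrac n2\delta^TG\delta\big).$$

It is continuous, and it is odd because $\nu$ is symmetric.

### S3.1 Part 1 of Theorem 2

We construct a suitable tilt one observation at a time. The construction is in the spirit of martingale proofs of Gaussian isoperimetry (Barthe and Maurey, 2000) and of online concentration arguments (Etesami et al., 2020).

Fix $\varepsilon\in(0,1/2)$, on which constants may depend. Let $\phi$ take values in $[\varepsilon,1-\varepsilon]$, with $\phi=\varepsilon$ on $(-\infty,-\zeta]$ and $\phi=1-\varepsilon$ on $[0,\infty)$.

**Step I: The starting value.** Replace $\ell_1,\ldots,\ell_n$ successively by independent copies of $\tilde l$ with $\gamma=0$ and $\kappa=0$, as in Chatterjee (2006). By Lemma 3 and the symmetry of $\Psi(g)$,

$$\mathrm EH(\Lambda)=\mathrm E\phi\{\Psi(g)\}+O(n\varrho^3)\ge1/2-o(1).$$

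**Step II: Construction of the tilt.** Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Define

$$H_t(l)=\mathrm EH\Big(l+\sum_{i>t}\ell_i\Big),\qquad S_t(\delta)=\sum_{i\le t}\{\ell_i(\delta)-\sigma u_ix_i^T\delta\},\qquad M_t=H_t(S_t),$$

where the $u_i$ are chosen as follows. Start from $b_0=q$. Given the first $t-1$ observations, let $v_t$ be the vector of Lemma 3 for $H_t$ at $S_{t-1}$, and put $I_t=\varphi\{\Phi^{-1}(M_{t-1})\}$. Set

$$\xi_t^*=\sigma x_t^Tv_t/I_t,\qquad\xi_t=\xi_t^*\,1\{(1+q)|\xi_t^*|\le\zeta\},$$

$$u_t=b_{t-1}\xi_t,\qquad b_t=b_{t-1}(1-\xi_t^2)^{1/2}.$$

Then $u_t^2=b_{t-1}^2-b_t^2$ and $|u_t|\le\zeta$, so $u\in\mathcal U$.

**Step III: An approximate martingale.** Condition on the first $t-1$ observations. Write $b=b_{t-1}$, $I=I_t$ and $\lambda=\mathrm E\xi_t^2$. The truncation changes the second moment of $\xi_t^*$ by at most $C\varrho^4/\zeta^2=O(\varrho^3)$.

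Since $M_{t-1}=\mathrm EH_t(S_{t-1}+\ell_t)$, applying Lemma 3 with and without the tilt gives

$$\mathrm E(M_t-M_{t-1})=bI\lambda+O(\varrho^3),\qquad\mathrm E(M_t-M_{t-1})^2=I^2\lambda+O(\varrho^3),$$

and $\mathrm E|M_t-M_{t-1}|^3=O(\varrho^3)$. Also, $b_t-b$ has mean $-b\lambda/2+O(\varrho^4)$ and $L^3$-norm $O(\varrho^2)$.

The function $W(m,b)=\Phi\{\Phi^{-1}(m)+b\}$ is smooth on $[\varepsilon,1-\varepsilon]\times[0,q]$. At $(M_{t-1},b)$ its partial derivatives satisfy $IW_m=W_b$ and $I^2W_{mm}=-bW_b$. By Taylor's formula, the conditional mean of its increment is

$$W_b\,b\lambda\,\big(1-\tfrac12-\tfrac12\big)+O(\varrho^3)=O(\varrho^3).$$

Summing over $t$ and using Step I, we obtain

$$\mathrm EW(M_n,b_n)\ge\Phi(q)-o(1)=1-\alpha/2-o(1).$$

**Step IV: Conclusion.** Note that $M_n=H(\Lambda_u)$. If $F(\Lambda_u)\le-\zeta$, then $W(M_n,b_n)\le W(\varepsilon,q)$, which tends to zero with $\varepsilon$. Hence, with probability at least $1-\alpha/2-o(1)$, some $u\in\mathcal U$ has $F(\Lambda_u)>-\zeta$.

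Replacing $A$ by $-A$ gives the same bound for the existence of $u'\in\mathcal U$ with $F(\Lambda_{u'})<\zeta$. The set $\mathcal U$ is convex and $F(\Lambda_u)$ is continuous in $u$, so (S3.1) follows from the intermediate value theorem. □

### S3.2 Part 2 of Theorem 2

Fix $q'<q$ and put $d=nr^2$, so that $d\to\infty$. Let $\phi(x)=1$ for $\|x\|_\infty\le\zeta/2$ and $\phi(x)=0$ for $\|x\|_\infty\ge\zeta$. The rate condition allows us to choose $\lambda$ with

$$d^2/\zeta^2\ll\lambda\ll(n\varrho^3)^{-1}.$$

Then $\lambda\varrho\to0$. Set $\kappa=K_0\lambda\varrho$, where the constant $K_0$ is chosen in Step III.

**Step I: The Gaussian problem.** Let $g^*=(1-\kappa)^{1/2}g$. Apply Lemma 1 to $x\mapsto\Psi\{(1-\kappa)^{1/2}x\}$. With probability at least $\mathrm{pr}(\chi_k^2\le q'^2)$, there is a $w$ with $\|w\|\le q'$ and $\Psi(g^*+w)=0$.

**Step II: A net whose size does not depend on $p$.** Define the seminorm

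$$\|w\|_*=n^{1/2}\,\|w^TD^{1/2}\delta\|_{L^d(\nu)} .$$

Gaussian moment bounds give $\mathrm E\|g\|_*\le d$. The dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3) states that the Euclidean unit ball has an $\eta$-net for any seminorm $\|\cdot\|_*$ with log-cardinality at most $C(\mathrm E\|g\|_*/\eta)^2$.

Let $p_w$ be the $\nu$-density of the measure defining $\Psi(g^*+w)$, and put $B(\delta)=\sigma n^{1/2}g^{*T}D^{1/2}\delta$. For $\|w\|\le q'$, the exponent of that measure is $B+O(d)$, uniformly on $\mathcal B$. By symmetry $\nu(e^B)\ge1$, while $\mathrm E\nu(e^{2B})\le e^{2d}$. So, with probability at least $1-e^{-d}$, we have $\nu(p_w^2)\le e^{Cd}$ for all such $w$.

On this event, every function $l$ satisfies

$$\nu(p_w|l|)\le\{\nu(p_w|l|^{d/2})\}^{2/d}\le e^C\|l\|_{L^d(\nu)} .$$

Differentiating along a segment in the ball gives

$$\|\Psi(g^*+w)-\Psi(g^*+w')\|_\infty\le C\|w-w'\|_* .$$

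Take a $c\zeta$-net of the ball $\|w\|\le q'$, and let $\Gamma$ be its image under $w\mapsto(nD)^{-1/2}w$. This set is nonrandom, and $\log|\Gamma|\le Cd^2/\zeta^2\ll\lambda$.

For $\gamma\in\Gamma$, let $\tilde\Lambda_\gamma$ be the sum of $n$ independent copies of $\tilde l$, using the same Gaussian vectors for all $\gamma$. These sums satisfy $F(\tilde\Lambda_\gamma)=\Psi\{g^*+(nD)^{1/2}\gamma\}$ jointly in law. Consequently,

$$\mathrm E\max_{\gamma\in\Gamma}H(\tilde\Lambda_\gamma)\ge\mathrm{pr}(\chi_k^2\le q'^2)-e^{-d}. \tag{S3.2}$$

**Step III: A one-sided comparison.** As in Chernozhukov et al. (2013), replace the maximum of numbers $H_\gamma$ by

$$V=\lambda^{-1}\log\sum_{\gamma\in\Gamma}e^{\lambda H_\gamma}.$$

The error is at most $\lambda^{-1}\log|\Gamma|=o(1)$. We exchange the Gaussian increments, one at a time, for the increments $l$ in (S1.4) with $u(x)=x^T\gamma$. The Gaussian increments have slightly smaller variance, and this difference will absorb the main third-order error.

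Condition on all increments except the one being exchanged. Let $\langle\cdot\rangle$ average over $\Gamma$ with weights proportional to $e^{\lambda H_\gamma}$, computed without that increment. Let $v_\gamma$, $\Delta_\gamma$ and $\tilde\Delta_\gamma$ be as in Lemma 3. A superscript $c$ denotes centering by $\langle\cdot\rangle$.

Inserting the real increment changes $V$ by

$$\langle\Delta\rangle+\lambda^{-1}\log\langle e^{\lambda\Delta^c}\rangle,$$

and the Gaussian increment acts likewise. By Lemma 3, the means of $\langle\Delta\rangle$ and $\langle\tilde\Delta\rangle$ differ by $O(\varrho^3+\kappa\varrho^2)$.

For any $T$ with $\langle T\rangle=0$,

$$\tfrac12\langle T^2\rangle-2\langle|T|^3\rangle\le\log\langle e^T\rangle\le\tfrac12\langle T^2\rangle+\langle|T|^3e^{|T|}\rangle .$$

The lower bound uses $e^t\ge1+t+t^2/2+t^3/6$, Jensen's inequality, and $\log(1+x)\ge x-x^{3/2}$ for $x\ge0$.

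Put $\mathsf v=\sigma^2\langle|v^c|_D^2\rangle$. Since $|v_\gamma^c|_D\le C\varrho$, Lemma 3 gives

$$\mathrm E\langle(\Delta^c)^2\rangle=\mathsf v+O(\varrho^3),\qquad\mathrm E\langle|\Delta^c|^3\rangle\le C(\varrho\mathsf v+\varrho^4),$$

$$\mathrm E\langle(\tilde\Delta^c)^2\rangle=(1-\kappa)\mathsf v+O(\varrho^3),\qquad\mathrm E\langle|\tilde\Delta^c|^3e^{\lambda|\tilde\Delta^c|}\rangle\le C(\varrho\mathsf v+\varrho^4).$$

The last bound uses the Cauchy–Schwarz inequality, the $\psi_1$ bound and $\lambda\varrho\to0$. Thus the exchange changes $\mathrm EV$ by at least

$$\tfrac12\lambda\mathsf v(\kappa-C\lambda\varrho)-C(\lambda\varrho^3+\kappa\varrho^2),$$

where $C$ does not depend on $K_0$. Choose $K_0\ge C$. The total loss over $n$ exchanges is then $O(n\lambda\varrho^3)=o(1)$, and (S3.2) yields

$$\mathrm{pr}\Big\{\min_{\gamma\in\Gamma}\|F(\Lambda_{\mathbf X\gamma})\|_\infty\le\zeta\Big\}\ge\mathrm E\max_{\gamma\in\Gamma}H(\Lambda_{\mathbf X\gamma})\ge\mathrm{pr}(\chi^2_k\le q'^2)-o(1).$$

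**Step IV: The tilts belong to $\mathcal U$.** Each $\gamma\in\Gamma$ has $n|\gamma|_D^2\le q'^2$. Assumption 1 and Bernstein's inequality give

$$\mathrm{pr}(\mathbf X\gamma\notin\mathcal U)\le e^{-cn}+2ne^{-cn\zeta^2}.$$

Since $\log|\Gamma|\ll1/\varrho\le n^{1/2}$, all these tilts lie in $\mathcal U$ with probability tending to one. Letting $q'\uparrow q$ proves (S3.1). □

## S4 Proofs of the other results in Section 4

*Proof of Corollary 1.* Step I of Section S2 shows that $\Pi_0(\|\delta\|\le Cn^{-1/2})\ge n^{-C}$. Take $e_n=C(n^{-1}\log n)^{1/2}$ and $r_n=n^{-1/2}\log n$. Assumption 5 holds with $\varsigma_n=O(r_n)$, and Assumption 6(a) holds, so Theorem 2 applies.

By (S1.2) and the properties of $\tilde\Pi_n$, we have $\sup_u\int n^{1/2}\|\delta\|\,d\Pi_u=O_p(1)$. Markov's inequality then bounds all approximate medians. □

*Proof of Corollary 2.* The horseshoe density with global scale $\vartheta$ is proportional to

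$$\vartheta^{-1}\int_0^\infty e^{-tb^2/(2\vartheta^2)}(1+t)^{-1}dt .$$

It decreases in $|b|$, whereas its product with $b^2$ increases. Its logarithmic derivative is therefore at most $2/|b|$ in absolute value, for every $\vartheta$. The density is at least $c\vartheta/(\vartheta^2+b^2)$, and its mass outside $[-t\vartheta,t\vartheta]$ is at most $C/t$.

Restrict the global scale, or the inclusion probability, to $[(np)^{-2},2(np)^{-2}]$. Then all inactive coefficients are at most $(np)^{-1/2}$ in absolute value with probability at least $1/2$. Each active coefficient is within $(ns)^{-1/2}$ of its true value with probability at least $(np)^{-C}$. Hence Assumption 4 holds with $ne_n^2=Cd_n$.

Let $r_n/e_n\to\infty$ sufficiently slowly. Given the hyperparameter, reflection about $\beta^0$ preserves the prior of the inactive coefficients. On $\mathcal B$ it changes the log density of the active ones by at most $Cs^{1/2}r_n/\underline b_n\ll\zeta$. This bound survives mixing over the hyperparameter, which gives Assumption 5. Assumption 6 and the rate conditions follow from those on $d_n$. □

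*Proof of Theorem 3.* Write $\delta=(n^{-1/2}h,\delta_{\mathcal S^c})$, $Z_n=n^{-1/2}\sum_i\psi_ix_{i,\mathcal S}$ and $t_u=\sigma n^{-1/2}\mathbf X_{\mathcal S}^Tu$. Define

$$T_n(h,\delta_{\mathcal S^c})=\sup_{u\in\mathcal U}\Big|1_{\mathcal B}(\delta)e^{-\Lambda_u(\delta)}-e^{(Z_n+t_u)^Th-h^TG_{\mathcal S}h/2}\Big| .$$

Draw $\delta_{\mathcal S^c}$ from $\Pi_{\mathcal S^c}$, independently of the data. Then $\|\mathbf X_{\mathcal S^c}\delta_{\mathcal S^c}\|=o_p(1)$. By (S1.1) and Chebyshev's inequality, $T_n\to0$ in probability for each fixed $h$.

Given $\varepsilon>0$, (S1.2) or (S1.3) provides data events $\mathcal E_n$, of probability at least $1-\varepsilon$ for large $n$, such that $\|T_n1_{\mathcal E_n}\|_{L^2}\le Ce^{-c\|h\|}$ for all $h$. Uniform integrability and dominated convergence give

$$\iint T_n\,dh\,d\Pi_{\mathcal S^c}=o_p(1).$$

Combine this with Lemma 2 and condition 1. Uniformly in $u$, the law of $(h,\delta_{\mathcal S^c})$ under $\Pi_u$ is within $o_p(1)$ in total variation of

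$$\mathrm N\{G_{\mathcal S}^{-1}(Z_n+t_u),\,G_{\mathcal S}^{-1}\}\otimes\Pi_{\mathcal S^c}.$$

Since $\zeta\to0$, all approximate medians of $n^{1/2}A\delta$ equal $A_{\mathcal S}G_{\mathcal S}^{-1}(Z_n+t_u)+o_p(1)$, uniformly in $u$.

With probability tending to one, $\mathcal U$ contains all vectors $\mathbf X_{\mathcal S}(\mathbf X_{\mathcal S}^T\mathbf X_{\mathcal S})^{-1/2}w$ with $\|w\|\le q$. So $\{t_u:u\in\mathcal U\}$ is within Hausdorff distance $o_p(1)$ of $\{\sigma D_{\mathcal S}^{1/2}w:\|w\|\le q\}$. Finally, the convexity lemma gives $n^{1/2}(\tilde\beta_{\mathcal S}-\beta^0_{\mathcal S})=G_{\mathcal S}^{-1}Z_n+o_p(1)$. □

## S5 Proof of Lemma 1

We follow Gromov's partition method, with centers chosen by optimal transport as in Akopyan and Karasev (2020). If $N\le k$, the claim follows from $\Psi(0)=0$. Let $N>k$, fix $R,\varepsilon>0$, and let $\mathbb B$ be the centered ball of radius $R$.

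**Step I: Centers.** For a convex body $P\subset\mathbb B$, there is an almost everywhere unique gradient $T_P$ of a convex function that maps the law of $g$ to its conditional law on $P$ (McCann, 1995). By Caffarelli (2000), $T_P$ can be taken 1-Lipschitz. Put $c(P)=T_P(0)$.

Uniqueness gives $c(-P)=-c(P)$. Together with the Arzelà–Ascoli theorem, it also shows that $c(P_m)\to c(P)$ whenever the volume of $P_m\triangle P$ tends to zero.

**Step II: Thin cells.** Let $E_0,E_1,\ldots$ cycle through the coordinate subspaces of dimension $k+1$. Choose a unit vector $v_*\in E_0$. For each word $a$ of length $|a|<m$ in the symbols $+$ and $-$, choose a unit vector $v_a\in E_{|a|+1}$.

Start from $P_\emptyset=\mathbb B\cap\{v_*^Tx\ge0\}$. Cut $P_a$ into two parts of equal Gaussian measure by a hyperplane orthogonal to $v_a$. Call them $P_{a+}$ and $P_{a-}$, with $v_a$ pointing into $P_{a+}$. The cells depend continuously on the vectors.

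We claim that for large $m$, whatever the vectors, each final cell lies within $\varepsilon$ of a $k$-dimensional affine subspace. Consider a cut of $P$ with normal in $E$. Let $P|E$ be the projection of $P$, and let $\lambda$ be the largest volume of a fiber over it. Convexity gives

$$\mathrm{vol}(P)\ge2^{-N}\lambda\,\mathrm{vol}(P|E).$$

Each part has at least the fraction $e^{-R^2/2}/2$ of the volume of $P$. Its projection therefore takes up at least a fraction $c=c(N,R)$ of $P|E$. The two projections overlap in a null set, so each takes up at most the fraction $1-c$.

Thus all $(k+1)$-dimensional coordinate projections of the final cells have volumes tending to zero uniformly. By John's theorem, a cell violating the claim contains a $(k+1)$-dimensional disc of radius $\varepsilon/N$. One coordinate projection of this disc has volume bounded below, which proves the claim.

**Step III: Placing the centers in the zero set.** Let $s_a$ be the sum of $\Psi\{c(P)\}$ over the final cells in $P_a$. Consider the continuous map

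$$\Theta=\big(s_\emptyset,\ (s_{a+}-s_{a-})_{|a|<m}\big):\ (S^k)^{2^m}\to(\mathbb R^k)^{2^m}.$$

For each $a$, consider the operation that negates $v_a$ and exchanges the vectors in the two subtrees below $a$. These operations, with the negation of all vectors, generate a group of order $2^{2^m}$. It acts freely, because a nontrivial element negates either $v_*$ or the vector at a highest exchanged node.

Let the group act on the target by the same signed permutations. Then $\Theta$ is equivariant. For the global negation, this uses the oddness of $\Psi$ and of $c(\cdot)$.

Another equivariant map is obtained by applying a fixed linear surjection $E_j\to\mathbb R^k$ to all vectors of level $j$. It has exactly $2^{2^m}$ zeros, which are nondegenerate and form one orbit. The associated vector bundle over the quotient manifold therefore has Euler number one modulo two, so every continuous section vanishes somewhere. Hence $\Theta$ has a zero. For that partition, $\Psi\{c(P)\}=0$ for every final cell $P$.

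**Step IV: The bound on each cell.** Let a final cell $P$ lie within $\varepsilon$ of a translate of a $k$-dimensional subspace, and let $x'$ be the projection of $x$ on that subspace. A 1-Lipschitz gradient of a convex function is co-coercive, so

$$\|T_P(x)-T_P(x')\|^2\le\{T_P(x)-T_P(x')\}^T(x-x')\le2\varepsilon\|x\| .$$

It follows that $\|T_P(x)-c(P)\|\le\|x'\|+(2\varepsilon\|x\|)^{1/2}$. Averaging over the cells and their reflections gives

$$\mathrm{pr}\big[\mathrm{dist}\{g,\Psi^{-1}(0)\}\le t\mid g\in\mathbb B\big]\ge\mathrm{pr}\big\{\|(g_1,\ldots,g_k)\|+(2\varepsilon\|g\|)^{1/2}\le t\big\}.$$

Let $\varepsilon\to0$ and then $R\to\infty$. □
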